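# The Computational Value of Importance Weights in Nyström Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift with a bounded density ratio, well-specified kernel ridge regression attains the optimal rate without importance weights. This paper shows that the weights are nevertheless needed to compress it efficiently with the Nyström method. We determine, up to constants, the worst-case test error of Nyström regression as a function of the sample size, the number of centers, the size of the shift and the accuracy of the weights. The lower bound holds even if an oracle that knows the regression function selects the centers and the ridge parameter. For test capacity exponent $\gamma$, dropping the weights can raise the required number of centers from $n^{\gamma/(1+\gamma)}$ to $n^{1/(1+\gamma)}$, with a density ratio of at most two. The same gap holds for every estimator that sees the labeled data only through Nyström features with label-independent centers.

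## 1 Introduction

Under covariate shift, a predictor is trained on one input distribution and tested on another. The classical remedy is to weight the loss by the density ratio $w$ [19]. For kernel ridge regression (KRR) with bounded $w$, weights are needed when the model is misspecified [11], but not when it is well specified [10, 13].

At scale, KRR is usually restricted to the span of $m$ kernel sections. This is the Nyström method. Without shift, a subspace size close to the effective dimension preserves the optimal rate [18, 22], and lower bounds for low-rank kernel learning are given in [5]. Nyström regression under shift was analyzed in [16], and more recently in [17] for low smoothness and estimated weights.

Our starting point is the work of Della Vecchia, Mavakala Watusadisi, De Vito and Rosasco [7]. For $w\le W$, source exponent $r$ and capacity exponent $\gamma$, they give two bounds:

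- With exact weights, about $(n/W)^{\gamma/(2r+\gamma)}$ centers yield error $(W/n)^{2r/(2r+\gamma)}$.
- Without weights, about $n^{\gamma/(2r+\gamma)}$ centers yield error $Wn^{-2r/(2r+\gamma)}$. This requires a well-specified model and a training distribution as regular as the test distribution.

These are upper bounds. Since full KRR needs no weights, one might expect a better analysis, or better centers, to remove both the larger power of $W$ and the assumption on the training distribution. We prove that neither can be removed.

**Contribution.** Theorem 1 gives matching upper and lower bounds, without logarithms, for Nyström KRR with exact, approximate or constant weights. It yields the number of centers required in each case, and the accuracy of the weights required to keep the savings of [7]. Theorem 2 shows that the obstruction is specific to spans of kernel sections: other subspaces of nearly the optimal dimension need no weights. Theorem 3 shows that no other use of the Nyström features lowers the required number of centers.

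Two earlier ideas are close to our construction. Covariate shift is known to amplify the error of least squares over a given misspecified class [1]. Here the misspecification is created by compression, and the learner may choose the class. Vectors of the form $ae_0+be_j$ are standard hard instances for column subset selection [3, 8]. There they obstruct approximation, whereas here the subspace contains an excellent predictor and the fit fails to find it.

**Organization.** Sections 2–4 fix the notation, the model and the estimators. Section 5 states the sharp bounds. Section 6 treats arbitrary estimators without access to the weights, and Section 7 concludes. Proofs are in the appendices.

## 2 Background

Let $\mathcal H$ be a separable reproducing kernel Hilbert space on $\mathcal X$, with measurable kernel $K$ and $K(x,x)\le1$. Write $K_x=K(x,\cdot)$. For a finite measure $\nu$, the covariance operator and the effective dimension are
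$$\Sigma_\nu=\int K_x\otimes K_x\,d\nu(x),\qquad \mathcal N_\nu(t)=\operatorname{Tr}\,\Sigma_\nu(\Sigma_\nu+t)^{-1}.$$
Unmarked norms are those of $\mathcal H$ or of operators on it. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $r,\gamma,\beta,Q$ of Section 5.1.

## 3 Covariate Shift Setting

We observe $n$ independent pairs $(x_i,y_i)$ with $x_i\sim\rho^{tr}$ and $\mathbb E[y_i\mid x_i]=g^*(x_i)$. Test inputs have law $\rho^{te}=w\,\rho^{tr}$. The excess risk is
$$\mathcal E(f)=\|f-g^*\|^2_{L^2(\rho^{te})}.$$
For a weight function $v\ge0$, put
$$\widehat\Sigma_v=\frac1n\sum_{i=1}^n v(x_i)\,K_{x_i}\otimes K_{x_i},\qquad \Sigma_v=\mathbb E\,\widehat\Sigma_v,\qquad \Sigma=\Sigma_w=\Sigma_{\rho^{te}}.$$

**Assumption 1 (Weights).** For some $2\le W\le n$ and $0\le\varepsilon\le W-1$,
$$w\le v\le W,\qquad \int(v-w)\,d\rho^{tr}\le\varepsilon.$$

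Exact weighting is the case $\varepsilon=0$. Multiplying the weights and the ridge parameter by the same number does not change the estimators below. Thus unweighted regression is the case $v\equiv W$, for which $\varepsilon=W-1$.

## 4 ERM on Subspaces and the Nyström Oracle

For a closed subspace $\mathcal B\subset\mathcal H$ and $\lambda>0$, regularized empirical risk minimization (ERM) returns
$$\widehat f^{\,v}_{\lambda,\mathcal B}=\operatorname*{argmin}_{f\in\mathcal B}\ \frac1n\sum_{i=1}^n v(x_i)\big(y_i-f(x_i)\big)^2+\lambda\|f\|^2.\tag{1}$$
The Nyström estimator with centers $S\subset\mathcal X$ takes $\mathcal B=\mathcal H_S=\operatorname{span}\{K_x:x\in S\}$. We denote the orthogonal projection onto $\mathcal H_S$ by $P_S$.

To cover all rules for selecting centers and tuning $\lambda$ at once, define
$$\mathfrak R^{\rm all}(n,m)=\sup\ \mathbb E\ \inf_{S\subset\mathcal X,\ |S|\le m}\ \inf_{\lambda>0}\ \mathcal E\big(\widehat f^{\,v}_{\lambda,\mathcal H_S}\big).$$
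The supremum runs over all input spaces, kernels, distributions and weights satisfying Assumptions 1–3. Outer expectation is used if needed. The infima are inside the expectation, so $S$ and $\lambda$ may depend on the labels, on $\rho^{te}$ and on $g^*$.

Define $\mathfrak R^{\rm tr}(n,m)$ in the same way with $S\subset\{x_1,\dots,x_n\}$, as in [7].

**Computations.** A direct solution of (1) on $\mathcal H_S$ takes $O(nm^2+m^3)$ time, and each prediction takes $m$ kernel evaluations.

## 5 Statistical Limits

### 5.1 Further Assumptions

**Assumption 2 (Source condition).** The labels lie in $[-1,1]$. For some $r\in[1/2,1]$, we have $g^*=\Sigma^{r-1/2}h$ with $\|h\|\le1$, where $\Sigma^0=I$.

**Assumption 3 (Capacity conditions).** For some $Q\ge1$ and $0<\gamma\le\beta\le1$, and all $t>0$,
$$\mathcal N_{\rho^{te}}(t)\le Qt^{-\gamma},\qquad \mathcal N_{\rho^{tr}}(t)\le Qt^{-\beta}.$$

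Assumption 2 is the well-specified form of the source condition in [7]. The choice $\beta=1$ puts no restriction on $\rho^{tr}$, as in the weighted analysis of [7]. The unweighted analysis there takes $\beta=\gamma$.

### 5.2 Sharp Excess Risk Bounds

Set
$$\phi_n=\Big(\frac Wn\Big)^{\frac{2r}{2r+\gamma}},\qquad \lambda_n=\Big(\frac Wn\Big)^{\frac1{2r+\gamma}},\qquad \tau_m=\min\Big\{\frac\varepsilon m,\ Wm^{-1/\beta}\Big\}.$$
Full KRR attains the rate $\phi_n$ with any $v$ satisfying Assumption 1 (Proposition 1 with $\mathcal B=\mathcal H$). After compression, the choice of $v$ matters.

**Theorem 1.** *For all $m\ge1$, $2\le W\le n$ and $0\le\varepsilon\le W-1$,*
$$\mathfrak R^{\rm all}(n,m)\asymp\min\Big\{1,\ \phi_n+m^{-2r/\gamma}+\tau_m\,m^{-(2r-1)/\gamma}\Big\},\tag{2}$$
$$\mathfrak R^{\rm tr}(n,m)\asymp\min\Big\{1,\ \phi_n+m^{-2r/\gamma}+\tau_m\Big(m^{-1/\gamma}+\frac Wn\Big)^{2r-1}\Big\}.\tag{3}$$
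*For $\varepsilon=W-1$, both statements remain true when $v$ is fixed to be the constant $W$. After truncating predictions to $[-1,1]$, the upper bounds are attained with $\lambda=\lambda_n$ and centers that do not depend on the labels or on $g^*$.*

The proof is in Appendices B.1 and B.2. The first two terms are the statistical error and the error of approximation by $m$ centers. The third arises because training points that the subspace cannot fit distort the fit at test points. No choice of centers avoids it.

Define
$$\alpha=\frac1\beta+\frac{2r-1}\gamma\in\Big[1,\frac{2r}\gamma\Big],\qquad m_w=\Big(\frac nW\Big)^{\frac\gamma{2r+\gamma}}.$$
Comparing each term of Theorem 1 with $\phi_n$ gives the following.

**Corollary 1.** *Let $n/W\to\infty$.*

*(a) With exact weights, either risk is $O(\phi_n)$ if and only if $m=\Omega(m_w)$.*

*(b) Without weights, $\mathfrak R^{\rm all}=O(\phi_n)$ if and only if $m=\Omega\big((W/\phi_n)^{1/\alpha}\big)$. Moreover, $\mathfrak R^{\rm tr}=O(\phi_n)$ if and only if, in addition,*
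$$m=\Omega\Big(\big(W(W/n)^{2r-1}/\phi_n\big)^{\beta}\Big).$$

*(c) If $\beta=1$ and $m=\Theta(m_w)$, either risk is $O(\phi_n)$ if and only if $\varepsilon=O\big((W/n)^{(1-\gamma)/(2r+\gamma)}\big)$.*

By (a), the number of centers that [7] uses with exact bounded weights can be improved only by its logarithmic factor. Part (b) is illustrated below for fixed $W$ and $\beta=1$. Each entry is the order of the number of centers that is necessary and sufficient for the rate $\phi_n$.

| $(r,\gamma)$ | Exact weights | No weights, any centers | No weights, training centers |
|---|---|---|---|
| $(1/2,\ 1/4)$ | $n^{1/5}$ | $n^{4/5}$ | $n^{4/5}$ |
| $(3/4,\ 1/10)$ | $n^{1/16}$ | $n^{5/32}$ | $n^{7/16}$ |
| $(1,\ 1/2)$ | $n^{1/5}$ | $n^{4/15}$ | $n^{4/15}$ |

The second row shows that centers outside the training set can save a further power of $n$.

A gap remains when $\beta=\gamma$. The unweighted estimator then needs at least of order $W^{\gamma/(2r)}m_w$ centers. At $m=n^{\gamma/(2r+\gamma)}$, the third term of (2) is of order $Wn^{-2r/(2r+\gamma)}$, which is the unweighted bound of [7]. Its linear dependence on $W$ is therefore sharp at that subspace size, up to logarithms, and is caused by compression. Remark 1 addresses the additional source condition that [7] imposes on the training distribution.

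In (c), the exponent exceeds $1/2$ when $\gamma<(2-2r)/3$. In that range, even an $L^1$ error of order $n^{-1/2}$ in the weights is too large to guarantee the savings.

**Example 1 (Gaussian kernel).** Let $m\le n/16$ and $K(x,x')=e^{-\|x-x'\|^2}$ on $\mathbb R^{8m}$. Let $\rho^{te}$ be the point mass at the origin. Let $\rho^{tr}$ put mass $1/2$ at the origin and spread the rest uniformly over the standard basis, so that $w\le2$.

Whenever $\|g^*\|\le1$ and $|y|\le1$, full unweighted KRR has expected risk $O(1/n)$. So does weighted Nyström KRR with one center. Yet for some such $g^*$, with noiseless labels, unweighted Nyström KRR has expected risk at least $c/m$. This holds for every rule that selects $\lambda$ and $m$ centers among the training and test points. Keeping the rate uniformly over the dimension thus takes $\Omega(n)$ centers instead of one. The proof is in Appendix B.3.

The next result shows that the dimension of the subspace is not the cause.

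**Theorem 2.** *Under Assumptions 1–3, for every $k\ge1$ there is a subspace $\mathcal B$ of dimension $O(k\log n)$, not depending on the labels or on $g^*$, such that the truncation of $\widehat f^{\,v}_{\lambda_n,\mathcal B}$ has expected excess risk $\lesssim\phi_n+k^{-2r/\gamma}$.*

Thus dimension $O(m_w\log n)$ suffices without weights. The subspace, constructed in Appendix B.4, uses the full spectral decomposition of $\widehat\Sigma_v$. It separates Nyström subspaces from general ones, but it does not give a fast algorithm.

## 6 Unknown Weights

Theorem 1 concerns the estimator (1). One could instead change the loss, stop an iteration early, or learn weights from the Nyström features
$$k_S(x)=\big(K(x,\tilde x)\big)_{\tilde x\in S}.$$

**Definition 1.** A *Nyström procedure* of size $m$ has two steps.

1. It selects $S\subset\mathcal X$ with $|S|\le m$. It may use $K$, $\rho^{tr}$, $\rho^{te}$, the training inputs and random bits, but not the labels.
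2. It returns an arbitrary function, using the same information and the unordered list of pairs $(k_S(x_i),y_i)$.

This covers the methods just listed, including weighting by a density-ratio estimate that is a kernel expansion on the centers. Additional unlabeled data are of no use, because the marginals are given. Exact weighting is not covered, since it attaches one more number, $w(x_i)$, to each label.

**Theorem 3.** *Let $m_*=n^{2r/((2r+\gamma)\alpha)}$ and $\kappa=1+1/\alpha+\gamma/(2r)$. For every Nyström procedure of size $1\le m\le m_*$, there is a problem satisfying Assumptions 2 and 3, with $w\le2$, on which*
$$\mathbb E\,\mathcal E(\widehat f)\ \gtrsim\ n^{-\frac{2r}{2r+\gamma}}\Big(\frac{m_*}m\Big)^{1/\kappa}.$$

The proof is in Appendix B.5. For fixed $W$, the threshold $m_*$ is the one in Corollary 1(b). Hence unweighted Nyström KRR with suitable centers reaches the optimal rate with as few centers as any Nyström procedure, up to a constant. When $\beta>\gamma$, the single column of weights replaces polynomially many columns of the kernel matrix.

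The kernel in this proof is not constant on the diagonal. Theorem 3 does not cover methods that also attach $K(x_i,x_i)$ to each label, such as the diagonal correction of [20].

## 7 Conclusions and Future Work

With bounded weights and a well-specified model, importance weighting does not change the rate of KRR, but it determines how far the Nyström method can compress it. We have found this dependence up to constants.

Our lower bounds are worst-case statements about the number of centers, and the hard problems depend on $n$ and $m$. They do not bound the running time of all algorithms. The logarithm-free upper bounds rely on an existence theorem for the centers. We leave open whether Theorem 3 is sharp for $m\ll m_*$, and how much the kernel diagonal can help.

## Appendix A. Error decomposition for the estimators

Throughout the appendices, $s=r-1/2\in[0,1/2]$. In the upper bounds we take $\lambda=\lambda_n$, so that
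$$\lambda^{2r}=\frac Wn\lambda^{-\gamma}=\phi_n,\qquad \frac{n\lambda}W\ge\lambda^{-\gamma}\ge1.$$
Let $A=\widehat\Sigma_v+\lambda$. Let $\Pi$ be the projection onto $\mathcal B$ that is orthogonal for the inner product $\langle\cdot,A\,\cdot\rangle$. The following bias–variance argument is of the kind used in [4, 18].

**Proposition 1.** *There is an event $\Omega$, determined by the inputs, with $\mathbb P(\Omega^c)\lesssim\phi_n$, on which $\Sigma+\lambda\preceq2A$. On $\Omega$, for every $\mathcal B$ determined by the inputs,*
$$\mathbb E\big[\mathcal E(\widehat f^{\,v}_{\lambda,\mathcal B})\mid x_1,\dots,x_n\big]\le2\|\Sigma^{1/2}(I-\Pi)g^*\|^2+C\phi_n.$$

*Proof.* Put $T=\Sigma(\Sigma+\lambda)^{-1}$, $\zeta_i=(\Sigma+\lambda)^{-1/2}K_{x_i}$ and $L=W/(n\lambda)$. The operators
$$X_i=\frac1n\big(T-w(x_i)\,\zeta_i\otimes\zeta_i\big)$$
are centered, with $\|X_i\|\le L$ and $\sum_i\mathbb EX_i^2\preceq LT$. Let $\Omega=\{\sum_iX_i\preceq I/2\}$. On $\Omega$ we have $\Sigma+\lambda\preceq2(\widehat\Sigma_w+\lambda)\preceq2A$.

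If $\|T\|\le1/2$, then $\Omega$ always holds. Otherwise, for $L\le1/9$, Fact 2 gives
$$\mathbb P(\Omega^c)\le C\lambda^{-\gamma}e^{-c\lambda^{-\gamma}}\lesssim\phi_n.$$
If $L>1/9$, then $\phi_n\gtrsim1$ and the probability bound is trivial.

Completing the square in (1) gives $\widehat f=G\xi$, where
$$\xi=\frac1n\sum_iv(x_i)y_iK_{x_i},\qquad G=\Pi A^{-1}=A^{-1/2}PA^{-1/2},$$
and $P$ is the orthogonal projection onto $A^{1/2}\mathcal B$. Thus $GAG=G\preceq A^{-1}$.

Given the inputs, $\xi$ has covariance at most $(W/n)A$. On $\Omega$, the variance term is therefore at most
$$\frac Wn\operatorname{Tr}(\Sigma A^{-1})\le\frac{2W}n\mathcal N_{\rho^{te}}(\lambda)\le2Q\phi_n.$$
The conditional mean of $\widehat f$ is $\Pi g^*-\lambda\Pi A^{-1}g^*$. The proof is completed by
$$\|\Sigma^{1/2}\lambda\Pi A^{-1}g^*\|^2\le2\lambda^2\langle g^*,A^{-1}g^*\rangle\le4\lambda^2\langle h,\Sigma^{2s}(\Sigma+\lambda)^{-1}h\rangle\le4\lambda^{2r}.\qquad\square$$

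Truncation to $[-1,1]$ never increases the error and bounds it by $4$. The oracle error is at most $1$, as is seen by letting the ridge parameter tend to infinity. We may therefore discard events of probability $O(\phi_n)$, and the cap at a constant in (2) and (3) is automatic.

## Appendix B. Main proofs

### B.1 Upper bounds in Theorem 1

For a positive trace-class operator $M$ with eigenvalues $\mu_1(M)\ge\mu_2(M)\ge\dots$, write
$$T_k(M)=\sum_{j>k}\mu_j(M),\qquad \delta_S(M)=\|(I-P_S)M(I-P_S)\|.$$
Take $t=(2Q/k)^{1/\gamma}$. At most $2\mathcal N_{\rho^{te}}(t)\le k$ eigenvalues of $\Sigma$ are at least $t$. The others sum to at most $2t\mathcal N_{\rho^{te}}(t)\le kt$. The same argument applies to $\rho^{tr}$ with exponent $\beta$. Since $\Sigma_v-\Sigma$ is positive with trace at most $\varepsilon$, and $\Sigma_v\preceq W\Sigma_{\rho^{tr}}$, we obtain
$$\mu_{k+1}(\Sigma)+\frac{T_k(\Sigma)}k\lesssim k^{-1/\gamma},\qquad \frac{T_k(\Sigma_v)}k\lesssim k^{-1/\gamma}+\tau_k.\tag{4}$$

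Let $c_0$ be the constant of Fact 1. The bounds are trivial for $m<2c_0$. Otherwise, put $k=\lfloor m/(2c_0)\rfloor$ and $\mu=m^{-1/\gamma}$. For $\mathcal B=\mathcal H_S$, the minimizing property of $\Pi$ gives, on $\Omega$,
$$\|\Sigma^{1/2}(I-\Pi)g^*\|^2\le2\|A^{1/2}(I-P_S)g^*\|^2.\tag{5}$$

**Arbitrary centers.** Apply Fact 1 to $\rho^{te}$ and to $v\rho^{tr}$, and take the union of the two sets. By (4), this gives a deterministic $S$ with $|S|\le m$, $\delta_S(\Sigma)\lesssim\mu$ and $\delta_S(\Sigma_v)\lesssim\mu+\tau_m$.

For a unit vector $f\perp\mathcal H_S$, Jensen's inequality gives
$$\langle f,g^*\rangle^2\le\langle f,\Sigma^{2s}f\rangle\le\langle f,\Sigma f\rangle^{2s}.$$
Hence $\|(I-P_S)g^*\|^2\lesssim\mu^{2s}$. Since $\mathbb EA=\Sigma_v+\lambda$, the right side of (5) has expectation
$$\lesssim(\tau_m+\mu+\lambda)\mu^{2s}\lesssim\tau_m\mu^{2s}+\mu^{2r}+\lambda^{2r}.$$
With Proposition 1, this proves the upper bound in (2).

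**Training centers.** Apply Fact 1 to the empirical measures weighted by $w$ and by $v$. The union $S$ consists of training inputs and satisfies
$$\delta_S(\widehat\Sigma_u)\le T_k(\widehat\Sigma_u)/k\qquad\text{for }u\in\{w,v\}.$$
Let $F_u$ project onto the orthogonal complement of the top $k$ eigenvectors of $\Sigma_u$, and put $Z_u=\operatorname{Tr}(F_u\widehat\Sigma_u)$. Then $T_k(\widehat\Sigma_u)\le Z_u$ and $\mathbb EZ_u=T_k(\Sigma_u)$. Moreover, $Z_u$ is an average of $n$ independent variables in $[0,W]$.

The bound $\mathbb Ee^{nZ_v/W}\le e^{2n\mathbb EZ_v/W}$ gives
$$\mathbb P(Z_v>2\mathbb EZ_v+\lambda)\le e^{-n\lambda/W}\lesssim\phi_n.$$
Outside this event, the right side of (5) is at most
$$C(\tau_m+\mu+\lambda)\,\|(I-P_S)g^*\|^2.\tag{6}$$

Now let $t=\mu+W/n$, $\psi=(\Sigma+t)^{-1}g^*$ and $Y=\langle\psi,\widehat\Sigma_w\psi\rangle$. The source condition gives $\|g^*-\Sigma\psi\|^2\le t^{2s}$ and $\mathbb EY\le t^{2s-1}$. As $\widehat\Sigma_w\psi$ is a sample mean with expectation $\Sigma\psi$,
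$$\mathbb E\|g^*-\widehat\Sigma_w\psi\|^2\le t^{2s}+\frac Wn\mathbb EY\le2t^{2s}.$$
Also, $\|(I-P_S)\widehat\Sigma_w\psi\|^2\le Z_wY/k$. Separating equal and distinct indices in the product of these two sample means gives
$$\mathbb E[Z_wY]\le\Big(\mathbb EZ_w+\frac Wn\Big)\mathbb EY\lesssim k\,t^{2s}.$$
Therefore $\mathbb E\|(I-P_S)g^*\|^2\lesssim t^{2s}$. Inserting this in (6) and using $t\le\mu+\lambda$ proves the upper bound in (3). $\square$

### B.2 Lower bounds in Theorem 1

We use finite input spaces and specify each $K_x$ in terms of orthonormal vectors $e_j$. All mass not explicitly assigned goes to a null point $z$, with $K_z=0$ and label $0$. Its training mass will be at least $1/2$, so $w(z)\le2\le W$.

We set $v(z)=w(z)$ and $v=W$ elsewhere. Changing $v(z)$ to $W$ does not affect (1), which gives the statement about constant weights.

If the non-null atoms of $\nu$ have masses $\nu_i$, then for $0<\eta\le1$,
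$$\mathcal N_\nu(t)\le\sum_i\frac{\nu_i}{\nu_i+t}\le t^{-\eta}\sum_i\nu_i^\eta.\tag{7}$$
The first inequality follows by bounding $\Sigma_\nu$ from below by each of its rank-one summands in turn.

**The first two terms.** Take $k$ points $u_j$ with $K_{u_j}=e_j$. Give each test mass $\mu=(2k)^{-1/\gamma}$ and training mass $\mu/W$. Let
$$g^*=\theta\sum_je_j,\qquad \theta=\sqrt{\mu^{2s}/(8k)},$$
with labels in $\{\pm1\}$ at these points. Then $v=w$, and Assumptions 1–3 hold by (7).

If $u_j\notin S$, then $\widehat f(u_j)=0$. With $k=2m$, the error is therefore at least $m\mu\theta^2\asymp m^{-2r/\gamma}$.

If $u_j\in S$, then $\widehat f(u_j)$ is a positive multiple of the sum of the labels at $u_j$. Take $k=\lceil m_w\rceil$. The Kullback–Leibler divergence between the law of this sum and its law for $\theta=0$ is at most $n\mu\theta^2/W\le1/8$. The latter law is symmetric, so by Pinsker's inequality the sum is nonpositive with probability at least $1/4$. On that event, $\widehat f(u_j)\le0$ for every $S$ and $\lambda$. The expected oracle error is thus at least $k\mu\theta^2/4\asymp\phi_n$.

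**The third term.** A *star* consists of a hub $o$ and $D=8m$ leaves $u_j$, with
$$K_o=e_0,\qquad K_{u_j}=ae_0+be_j,\qquad g^*=\theta\Big(e_0-\frac ab\sum_{j=1}^De_j\Big),\tag{8}$$
where $a,b,\theta>0$. The labels are noiseless, so they equal $\theta$ at the hub and $0$ at the leaves. Each leaf has training mass $p/W$.

Let $\widehat q$ and $\widehat p_j$ be $W/n$ times the sample counts of $o$ and $u_j$. Call $u_j$ *heavy* if $\widehat p_j\ge p/2$.

**Proposition 2.** *If $np\ge W$, then with probability at least $1/3$ there are at least $2m$ heavy leaves. Suppose this occurs, and that all training inputs and all of the at most $m$ centers lie in the star or are null. Then, for every $\lambda>0$,*
$$\theta-\widehat f(o)\ \ge\ \theta\,\frac{a^2Dp}{16\widehat q+a^2Dp}.$$

*Proof.* By Fact 3(b), each leaf is heavy with probability at least $1/2$. The fraction of heavy leaves lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$.

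Put $t=\widehat f(o)$. If $u_j$ is not a center, then $\widehat f\perp e_j$, and so $\widehat f(u_j)=at$. At least $m$ heavy leaves are not centers, and their weights $\widehat p_j$ sum to at least $Dp/16$. Differentiating (1) in the direction $\widehat f$ gives
$$\widehat q\,\theta t=\widehat q\,t^2+\sum_j\widehat p_j\widehat f(u_j)^2+\lambda\|\widehat f\|^2\ \ge\ \Big(\widehat q+\frac{a^2Dp}{16}\Big)t^2.$$
Hence $t\le16\widehat q\,\theta/(16\widehat q+a^2Dp)$. $\square$

Choose
$$p=\min\{\varepsilon/D,\ W(4D)^{-1/\beta}\}\asymp\tau_m.$$
If $p<W/n$, the third terms of (2) and (3) are $O(\phi_n)$, and there is nothing more to prove. Assume then that $p\ge W/n$, and set
$$q_0=4^{-1/\gamma},\qquad q=\min\{q_0,\ Dp/2\},\qquad a^2=\frac q{Dp}\le\frac12,\qquad b^2=\frac12.$$
Give the hub test mass $q$ and training mass $q/W$. We complete the problem in two ways.

*Construction I, for arbitrary centers.* Let $\mu=(4D)^{-1/\gamma}$. We may assume $p\ge2\mu$, since otherwise the third term of (2) is absorbed by the second. Give each leaf test mass $\mu$. For $f=te_0+\sum_jf_je_j$, the inequality $(x+y)^2\ge y^2/2-x^2$ gives
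$$\langle f,\Sigma f\rangle=qt^2+\mu\sum_j(at+bf_j)^2\ \ge\ \frac q2t^2+\frac\mu4\sum_jf_j^2.$$

*Construction II, for training centers.* Let $\mu=q_0W/(12n)$, which is at most $\min\{p,q_0\}$. Give the leaves no test mass. Add a point $u_*$ with $K_{u_*}=D^{-1/2}\sum_{j\ge1}e_j$, test mass $\mu$ and training mass $\mu/W$. It appears in the sample with probability at most $1/12$. Here $e_0$ and $K_{u_*}$ are eigenvectors of $\Sigma$ with eigenvalues $q$ and $\mu$, and $g^*$ lies in their span.

In both constructions, the non-null training mass is at most $1/2$. We also have $w\le v$ and $\int(v-w)\,d\rho^{tr}\le Dp\le\varepsilon$. In (7), the hub, the set of leaves and $u_*$ each contribute at most $1/4$ to the final sum, for either marginal. So Assumption 3 holds.

Using Fact 3(a) in Construction I, and the eigenvectors in Construction II, we find
$$\|\Sigma^{-s}g^*\|^2\le4\theta^2\Big(q^{-2s}+\frac{2q}p\mu^{-2s}\Big).$$
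Assumption 2 therefore holds with
$$\theta^2=\frac1{12}\min\Big\{q^{2s},\ \frac pq\mu^{2s}\Big\}.$$

By Markov's inequality, $\mathbb P(\widehat q>6q)\le1/6$. Thus, with probability at least $1/3-1/6-1/12=1/12$, Proposition 2 applies to every admissible $S$ and $\widehat q\le6q$. Since $a^2Dp=q$, it gives $\theta-\widehat f(o)\ge\theta/97$. The expected oracle error is then at least
$$c\,q\theta^2\asymp\min\{q^{2r},\ p\mu^{2s}\}\gtrsim\min\{1,\ p\mu^{2s}\}.$$
For the last step, either $q=q_0$, or $q\ge p\ge\mu$ and hence $q^{2r}\ge p\mu^{2s}$.

Construction I completes the proof of (2). Construction II adds the term $\tau_m(W/n)^{2s}$ for training centers. Since $\mathfrak R^{\rm tr}\ge\mathfrak R^{\rm all}$ and $(x+y)^{2s}\le x^{2s}+y^{2s}$, this proves (3). $\square$

**Remark 1.** The unweighted analysis of [7] also assumes a source condition with respect to $\rho^{tr}$. Construction I satisfies it when $\beta=\gamma$, $\varepsilon=W-1$ and $m\ge W^\gamma$. Indeed, then $p=W\mu\le1$. The inequality $(x+y)^2\ge y^2/3-x^2/2$ gives
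$$\Sigma_{\rho^{tr}}\succeq\tfrac16\operatorname{diag}(q/W,\mu,\dots,\mu).$$
It follows that $\|\Sigma_{\rho^{tr}}^{-s}g^*\|^2\le1+(p/q)^{2r}\lesssim1$.

### B.3 Proof of Example 1

Let $o$ be the origin and $u_j$ the standard basis vectors. Put $a=e^{-1}$ and $b^2=1-a^2$. Since $K(o,u_j)=a$ and $K(u_i,u_j)=a^2$ for $i\ne j$, the vectors $e_0=K_o$ and $e_j=(K_{u_j}-aK_o)/b$ are orthonormal.

The points thus form a star with $W=2$ and $p=1/D$. Take $g^*$ as in (8), with $\theta^2=(1+Da^2/b^2)^{-1}\asymp1/m$, so that $\|g^*\|=1$. Since $np\ge2$ and $\widehat q\le2$, Proposition 2 gives the lower bound.

For the upper bounds, take $\lambda=2/n$ and let $N$ be the sample count of the origin. The weighted estimator with center $o$ predicts $\sum_{x_i=o}y_i/(N+1)$ there. Its conditional risk is at most $1/(N+1)$.

For full KRR with $v\equiv2$, the squared bias and the variance at $o$ are each at most
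$$\lambda\langle K_o,(\widehat\Sigma_v+\lambda)^{-1}K_o\rangle\le\frac1{N+1}.$$
Finally, $\mathbb E[1/(N+1)]\le2/(n+1)$. $\square$

### B.4 Proof of Theorem 2

Let $U$ be the span of the top $k$ eigenvectors of $\Sigma$. We add the dual directions $A^{-1}U$, following the idea of goal-oriented finite elements [2]. We then split the result along the spectrum of $A$.

Let $E_l$ be the spectral projection of $A$ for the interval $[2^l\lambda,2^{l+1}\lambda)$, $l\ge0$. Since $\lambda\preceq A\preceq W+\lambda$ and $W/\lambda\le n$, only $O(\log n)$ of these are nonzero. Define
$$\mathcal B=\bigoplus_lE_l\,(U+A^{-1}U).$$
This space has dimension $O(k\log n)$ and contains both $U$ and $A^{-1}U$.

Let $d$ be the component of $g^*$ orthogonal to $U$, so that $\|d\|\le\mu_{k+1}(\Sigma)^s$. Put $e=(I-\Pi)g^*=(I-\Pi)d$.

The ranges of the $E_l$ are mutually orthogonal in both inner products, and $\Pi$ acts on each range separately. On each range, $A$ has condition number at most $2$. Hence $\|E_le\|^2\le2\|E_ld\|^2$ for every $l$, and so $\|e\|^2\le2\|d\|^2$.

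For $u\in U$, we have $\langle e,u\rangle=\langle e,A\,A^{-1}u\rangle=0$, because $A^{-1}u\in\mathcal B$. Therefore, by (4),
$$\|\Sigma^{1/2}e\|^2\le\mu_{k+1}(\Sigma)\|e\|^2\le2\mu_{k+1}(\Sigma)^{2r}\lesssim k^{-2r/\gamma}.$$
Proposition 1 concludes the proof. $\square$

### B.5 Proof of Theorem 3

We use many stars, with opposite mean labels at hubs and leaves. A leaf that is not a center has the same Nyström features as its hub, so their signals cancel.

**Parameters.** Let $\eta=(nm)^{-1/\kappa}$. Since $nm_*=n^{2r\kappa/(2r+\gamma)}$, this is the claimed lower bound, and $\eta\ge n^{-2r/(2r+\gamma)}$. Set
$$k=\lceil\eta^{-\gamma/(2r)}\rceil,\qquad D=k\lceil\eta^{-1/\alpha}/k\rceil.$$
Because $1\le\alpha\le2r/\gamma$,
$$\eta^{-1/\alpha}\le D\le3\eta^{-1/\alpha}\le3n^{2r/(2r+\gamma)}.$$
In particular, $D\log D\lesssim n$. Put
$$\mu_1=(2k)^{-1/\gamma},\quad \mu_2=(2D)^{-1/\gamma},\quad \mu_3=(2D)^{-1/\beta},\quad a^2=\frac{k\mu_1}2,\quad b^2=D\mu_3.$$

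**The problem.** There are $k$ blocks. Block $l$ has a hub $o_l$ and $D/k$ leaves $u_{lj}$, with
$$K_{o_l}=ae_l,\qquad K_{u_{lj}}=ae_l+be_{lj},$$
where all the vectors $e_l,e_{lj}$ are orthonormal. Note that $a^2+b^2\le1$.

The training masses are $1/(2k)$ per hub and $1/(2D)$ per leaf. The test mass of each leaf is $\pi=\mu_2/(2D\mu_3)\le1/(2D)$. That of each hub is $(1-D\pi)/k\in[1/(2k),1/k]$. Thus $w\le2$.

Write $\operatorname{diag}(x,y)$ for the operator that multiplies each $e_l$ by $x$ and each $e_{lj}$ by $y$. From $y^2/3-x^2/2\le(x+y)^2\le2x^2+2y^2$, we get
$$\tfrac18\operatorname{diag}(\mu_1,\mu_2)\preceq\Sigma\preceq\operatorname{diag}(\mu_1,\mu_2),\qquad \Sigma_{\rho^{tr}}\preceq\operatorname{diag}(\mu_1,\mu_3).$$
Since $k\mu_1^\gamma+D\mu_2^\gamma=1$ and $k\mu_1^\beta+D\mu_3^\beta\le1$, Assumption 3 holds.

For $\sigma\in\{\pm1\}^k$, take labels in $\{\pm1\}$ with regression function
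$$g_\sigma=\theta\sum_l\sigma_l\Big(\frac{e_l}a-\frac2b\sum_je_{lj}\Big).$$
It equals $\sigma_l\theta$ at $o_l$ and $-\sigma_l\theta$ at the leaves of block $l$. By Fact 3(a),
$$\|\Sigma^{-s}g_\sigma\|^2\le16\theta^2(2k)^{2r/\gamma}+32\theta^2(2D)^\alpha\le C\theta^2/\eta.$$
Take $\theta^2=c_1\eta$ with $c_1$ small. Then Assumption 2 holds and $\theta\le1/2$.

**The available information.** Draw $\sigma$ uniformly. The inputs, the random bits and the centers are jointly independent of $\sigma$, and we condition on them.

In block $l$, form as many disjoint pairs as possible, each consisting of a sample at the hub and a sample at a leaf that is not a center. Let $M_l$ be the number of unpaired samples in the block.

The two members of a pair have the same features $k_S$. The list given to the procedure is therefore determined by the unordered labels of each pair, together with the labels of the unpaired samples. A pair has mean labels $\theta$ and $-\theta$ in some order, so the law of its unordered labels does not depend on $\sigma_l$.

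Each unpaired label contributes $\theta\log\frac{1+\theta}{1-\theta}\le4\theta^2$ to the Kullback–Leibler divergence between the two values of $\sigma_l$. The total variation distance is thus at most $\sqrt{2\theta^2M_l}$. A wrong sign at $o_l$ costs at least $\theta^2/(2k)$. Assouad's argument [21] and Jensen's inequality now give
$$\mathbb E\,\mathcal E(\widehat f)\ge\frac{\theta^2}4\Big(1-\sqrt{2\theta^2\,\mathbb E\overline M}\Big),\qquad \overline M=\frac1k\sum_lM_l.\tag{9}$$

**Counting unpaired samples.** In block $l$, let $H_l$, $L_l$ and $C_l$ count the samples at the hub, at all leaves, and at leaves that are centers. Then
$$M_l\le|H_l-L_l|+2C_l.$$
The difference $H_l-L_l$ has mean zero and variance $n/k$.

The sum $\sum_lC_l$ is at most $m$ times the largest leaf count. Each leaf count $N$ satisfies $\mathbb Ee^N\le e^{n/D}$. The expected maximum is hence at most $\log D+n/D\lesssim n/D$. It follows that
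$$\eta\,\mathbb E\overline M\lesssim\eta\sqrt{\frac nk}+\frac{\eta\,nm}{kD}\le\sqrt{\eta^{2+\gamma/(2r)}\,n}+\eta^\kappa nm\le2,$$
where we used $\kappa\le2+\gamma/(2r)$ and $\eta^\kappa nm=1$.

For small enough $c_1$, the right side of (9) is at least $c_1\eta/8$. Some $\sigma$ has risk at least this average. $\square$

## Appendix C. Known results

**Fact 1 (Sampling numbers; [9], Theorem 1).** There is a universal integer $c_0$ with the following property. Consider a separable RKHS on a set carrying a measure $\nu$, with $\int K(x,x)\,d\nu<\infty$. For $k\ge1$, consider linear methods that recover a function from its values at $c_0k$ points of the set. The infimum over these methods of the worst-case squared $L^2(\nu)$ error on the unit ball is at most $T_k(\Sigma_\nu)/k$.

Every $f\perp\mathcal H_S$ vanishes on $S$, so a linear method based on $S$ recovers it as zero. Consequently,
$$\inf_{|S|\le c_0k}\delta_S(\Sigma_\nu)\le\frac{T_k(\Sigma_\nu)}k.$$
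For an empirical measure, we restrict the kernel to the sample. The infimum is then attained by a subset of the sample.

**Fact 2 (Operator Bernstein inequality; [14], and [15], Chapter 7).** Let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators. Suppose that $\|X_i\|\le L$ and $\sum_i\mathbb EX_i^2\preceq V$, with $V\ne0$ of trace class. For $t\ge\|V\|^{1/2}+L/3$ and an absolute constant $C$,
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le C\,\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).$$

**Fact 3.** (a) (Löwner–Heinz; see [6].) If $0\prec M\preceq M'$ and $0\le t\le1$, then $(M')^{-t}\preceq M^{-t}$.

(b) ([12].) A binomial variable with mean $x$ is at least $\lfloor x\rfloor$ with probability at least $1/2$. For $x\ge1$, we have $\lfloor x\rfloor\ge x/2$.
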